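# Assistive Bandits with Myopic and Noisily Greedy Learning Humans

Claude

*Autonomous unpublished manuscript*

## Abstract

In the assistive bandit, a robot pulls arms for a human who is still learning her own preferences. The robot never sees a reward. It sees only the arm that the human suggests. Chan et al. (2019) proved that a noisily greedy human can be assisted with regret $o(T)$, and left the rate undetermined. We show that the minimax regret with $K$ arms is $\tilde\Theta(\sqrt{KT})$ at every fixed noise level, the same as when rewards are visible. We begin with a noiseless human whose valuation of an arm may deviate from its empirical mean by $O(N^{-\alpha})$ after $N$ pulls. For $\alpha\in[1/2,1]$ the minimax regret is $\tilde\Theta(K^{\alpha/(1+\alpha)}T^{1/(1+\alpha)})$. We then treat suggestions that favor the empirical leader by only a margin $\gamma$, and obtain $\tilde O(\sqrt{KT/\gamma}+K/\gamma^2)$. Finally, for linear rewards with Gaussian noise and a least-squares greedy human, we obtain regret $T^{1/2+o(1)}$ on every compact action set of fixed dimension.

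## 1 Introduction

An assistive system usually learns what a person wants by watching her choices. This is straightforward when she already knows what she likes, but often she is still finding out. A listener may keep requesting the same album because she heard a better one only once, on a bad day. A good assistant should make her explore, although it cannot observe how much she enjoys the result.

Chan et al. (2019) formalized this as the *assistive multi-armed bandit*. In each round the human suggests an arm, the robot pulls an arm of its own choice, and only the human sees the reward. They asked when a human who learns badly on her own can be assisted. They obtained optimal regret for special humans whose suggestions encode every reward. For the natural class of *noisily greedy* humans, who suggest the empirically best arm most often, they proved only that regret $o(T)$ is possible. Exploring uniformly and then following the suggestion gives regret of order $T^{2/3}$.

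The closest quantitative result is due to Maran et al. (2024). Their learner sees the exact ranking of all empirical means, and achieves regret $\tilde O(\mathrm{poly}(K)\sqrt T)$ for Gaussian rewards. The robot has much less information. One overestimated arm at the top hides every other comparison. A noisy suggestion cannot be requested again without pulling an arm, which changes the estimates. With linear rewards, one pull can move the estimate of every action. This raises two questions:

1. *What is the optimal regret when the robot sees a single suggestion, which may be distorted or noisy?*
2. *Is the exponent $1/2$ attainable with linear rewards and infinitely many actions?*

We answer the first question up to logarithmic factors and the second affirmatively. We build on an idea that Liu and Ratliff (2025) developed for a principal who pays a learning agent. Their principal *stabilizes* the agent's hidden estimates by forced plays, and keeps playing bad arms about the square root of the phase length. The agent's choices then become accurate comparisons. Their principal uses payments to move the threshold of each comparison, which our robot cannot do. We show that it suffices to hold the threshold still and let the tested arm's own fluctuations cross it.

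**Table 1.** Regret without access to rewards.

| Source | Feedback | Rewards | Regret |
|---|---|---|---|
| Chan et al. (2019) | noisy leader | i.i.d. | $o(T)$ |
| Maran et al. (2024) | exact full ranking | i.i.d. Gaussian | $\tilde O(\mathrm{poly}(K)\sqrt T)$ |
| **Theorems 3.4, 3.5** | distorted leader | i.i.d. bounded | $\tilde\Theta(K^{\frac{\alpha}{1+\alpha}}T^{\frac1{1+\alpha}})$ |
| **Theorem 4.2** | noisy leader | i.i.d. bounded | $\tilde O(\sqrt{KT/\gamma}+K/\gamma^2)$ |
| **Theorem 5.1** | least-squares leader | linear Gaussian | $\sqrt T\,e^{O(\sqrt{d\log T\log\log T})}$ |

Our contributions fall into two groups.

- **I.I.D. rewards.** Algorithm 1 stabilizes the current leader before it tests any other arm. It attains the minimax rate, up to logarithms, for each distortion exponent $\alpha\in[1/2,1]$. The case $\alpha=1$ covers greedy, Beta–Bernoulli and Gittins-index humans. With a voting rule added, the algorithm handles noisily greedy humans, even those whose suggestions are usually wrong.
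- **Linear rewards.** Algorithm 2 repeats a fixed design and enlarges it only when the human suggests a poorly estimated action. Its regret is $T^{1/2+o(1)}$ whenever $d=o(\log T/\log\log T)$, regardless of the number of actions.

**Related Works.** Assistance games go back to Hadfield-Menell et al. (2016). Ananthakrishnan et al. (2026) prove regret bounds when the human knows her preferences and both players' algorithms can be designed. In inverse bandits, an observer infers rewards or beliefs from a learner's actions but does not act (Guo et al., 2022; Petriconi et al., 2026). Kannan et al. (2017) also pay an agent whose empirical means are hidden. Our distorted indices adapt the behavioral model of Banihashem et al. (2023).

The insight that random-walk fluctuations of empirical means allow rates better than $T^{2/3}$ under ordinal feedback is due to Maran et al. (2024). They also rule out logarithmic instance-dependent regret, even with the full ranking. From Liu and Ratliff (2025) we take stabilization, the square-root schedule for bad arms, and the device of repeating a test until one repetition is undisturbed. Counting design changes by determinants follows Abbasi-Yadkori et al. (2011).

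**Notations.** Logarithms are natural, $\|x\|_V^2=x^\top Vx$, and a tilde hides polylogarithmic factors in $T$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2 Preliminaries

In round $t\le T$ the human suggests an action $H_t$. The robot sees $H_t$ and pulls $A_t$. The human alone observes the reward. Let $a^\star$ be an action with the largest mean, and let $\Delta_a$ be the gap between that mean and the mean of $a$. The regret is $R_T=\sum_{t\le T}\Delta_{A_t}$. The robot knows $T$.

**I.I.D. reward setting.** There are $K$ arms, with $2\le K\le T$. Arm $a$ gives independent rewards from a fixed distribution on $[0,1]$ with mean $\mu_a$. Before round $t$ it has been pulled $N_a(t)$ times and has empirical mean $\hat\mu_a(t)$. The following two behaviors constrain the human only after every arm has been pulled.

**Definition 2.1 (Myopic human).** Let $\alpha\in[1/2,1]$ and $\lambda\ge0$. An $(\alpha,\lambda)$-myopic human holds indices $I_a(t)$ with
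$$|I_a(t)-\hat\mu_a(t)|\le\lambda N_a(t)^{-\alpha}.$$
An arm with the largest index is a *leader*, and $H_t$ is a leader. The indices and tie-breaking may otherwise depend on the past arbitrarily. The robot knows $\alpha$ but not $\lambda$. The *greedy* human is the case $\alpha=1$, $\lambda=0$.

**Definition 2.2 (Noisily greedy human).** The indices are the empirical means. Let $L_t$ be the leader that comes first in a fixed order unknown to the robot. Let $p_t(a)$ be the probability that $H_t=a$ given the entire past, including rewards. The human is $\gamma$-noisily greedy if $p_t(L_t)\ge p_t(a)$ for all $a$, and
$$p_t(L_t)\ge p_t(a)+\gamma\quad\text{whenever $a$ is not a leader.}$$
The robot knows $\gamma\in(0,1]$.

This is the class of Chan et al. (2019), with the margin made explicit.

**Linear reward setting.** The action set $\mathcal A\subset\mathbb R^d$ is compact and spans $\mathbb R^d$. The reward is $\langle\theta,A_t\rangle+\eta_t$, where the $\eta_t$ are independent standard Gaussians and $|\langle\theta,a\rangle|\le1$ on $\mathcal A$. Let $V=\sum_{s<t}A_sA_s^\top$. Once $V$ is invertible, the human suggests a maximizer of $\langle\hat\theta,a\rangle$, where $\hat\theta$ is the least-squares estimate.

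**Remark 2.3 (Generalization).** Consider Bernoulli arms with $\mathrm{Beta}(u,v)$ priors. After $N$ pulls, the posterior mean is within $(u+v)/N$ of the empirical mean. After $j$ further pulls it has moved by at most $j/N$. The Gittins index with discount $q<1$ is a supremum of discounted averages of these future posterior means, with normalizer at least one. It is therefore within $\sum_j jq^j/N$ of the current posterior mean. So a discounted Bayes-optimal human is $(1,\,u+v+q/(1-q)^2)$-myopic. Unassisted, she may settle on a wrong arm forever (Brezzi and Lai, 2000).

**Remark 2.4 (Lower bound).** A learner who sees rewards can simulate both the greedy human and the robot. The $\Omega(\sqrt{KT})$ lower bound for Bernoulli bandits (Auer et al., 2002) therefore applies under both definitions.

## 3 Myopic Learning Human & IID Rewards

Proofs for this section are in Appendix A.

### 3.1 Credit-Based Exploration Framework

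The robot pulls arms in *batches*, each on a single arm. Every batch produces a *report*, which names an arm. A report is *valid* if that arm is a leader in some round of the batch or in the round just after it. For a myopic human, the report is the suggestion just after the batch, so it is always valid.

Each arm has a current pull count $N_a$ and a *credit* $\ell_a$, which is its count when it was last reported. The base length $B$ equals $1$ in this section and is larger in Section 4.

> **Algorithm 1** (inputs $\alpha$, $B$, $M$)
>
> 1. Pull every arm $B$ times and set every credit to $B$.
> 2. For phases $m=1,\dots,M$, let $n_m=2^m$ and $Q_m=Bn_m^{2\alpha}$. Call arm $a$ *open* if
> $$N_a<\min\{Q_m,\;n_m\sqrt{B\ell_a}\}.$$
> While some arm is open:
>    - Let $a$ be the most recently reported arm if it is open, and any open arm otherwise.
>    - Run a batch of $\ell_a$ pulls of $a$.
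>    - Obtain the report $h$ and set $\ell_h\leftarrow N_h$.
>
>    When no arm is open, let $h_m$ be the most recent report.
> 3. Pull $h_M$ in all remaining rounds.

For $\alpha=B=1$, the leader is brought to $Q_m$ pulls, while an arm that is never reported gets $\sqrt{Q_m}$. No arm is ever eliminated.

### 3.2 Stabilizing the Leader

The robot leaves a reported arm only when that arm has at least $Q_m$ pulls. Its index then cannot be much above $\mu_{a^\star}$. If $a^\star$ goes unreported, its running average must therefore have stayed almost entirely below its true mean. A fair random walk rarely goes far down without first going up.

To make this precise, draw the first $4T$ rewards of each arm in advance. Let $S_{a,k}$ be the sum of the first $k$ rewards of arm $a$, minus $k\mu_a$. Write $S_k=S_{a^\star,k}$ and define
$$Z=\max_{0\le k\le4T}\frac{-S_k}{1+\max_{0\le i\le k}S_i}\ \ge 0 .$$

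**Lemma 3.1.** $\mathbb E Z=O(\log^2T)$.

Put $\iota=2\log(3T)$ and $\beta=\sqrt\iota+\lambda$. Let $\mathcal E$ be the event that
$$|S_{a,k}-S_{a,j}|\le\sqrt{\iota(k-j)}\qquad\text{for all $a$ and all }0\le j<k\le4T .$$
The next two lemmas assume that $\mathcal E$ holds, that all reports are valid, and that $KQ_M\le4T$.

**Lemma 3.2.** For every phase $m$, $\ \Delta_{h_m}\le20\beta(1+Z)/\sqrt{Q_m}$.

This is nearly the accuracy that $Q_m$ pulls of every arm would give, although $a^\star$ may have far fewer.

### 3.3 Cost of Playing Bad Arms

An arm's allowance of pulls grows as the square root of its credit. The next lemma shows that its gap shrinks at the same rate, so extra credit costs little.

**Lemma 3.3.** If a report gives arm $a$ the credit $\ell$, then $\Delta_a\le62\beta(1+Z)/\sqrt\ell$.

### 3.4 Main Result

**Theorem 3.4.** Let $B=1$, and let $M$ be the smallest positive integer with $2^M\ge(T/K)^{1/(1+\alpha)}$. For every $(\alpha,\lambda)$-myopic human, Algorithm 1 satisfies
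$$\mathbb E R_T=O\Big((\lambda+\sqrt{\log T})\log^2T\cdot K^{\frac\alpha{1+\alpha}}T^{\frac1{1+\alpha}}\Big).$$

**Theorem 3.5.** For every $\alpha\in[1/2,1]$ there is an $(\alpha,1)$-myopic human against whom every robot has $\mathbb ER_T=\Omega(K^{\frac\alpha{1+\alpha}}T^{\frac1{1+\alpha}})$ on some instance. This holds even if the robot knows her rule.

Thus a distortion the size of a prior, $1/N$, preserves the rate $\sqrt{KT}$. A distortion the size of a standard error, $1/\sqrt N$, forces $K^{1/3}T^{2/3}$.

## 4 Noisily Greedy Human & IID Rewards

Proofs for this section are in Appendix B.

### 4.1 Algorithm Description

We keep Algorithm 1 and change how reports are formed. A plurality vote over the batch is unsafe. If two arms alternate as leader, a third and very bad arm can collect the most suggestions. We instead require an arm to do well in every short stretch of the batch. Set
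$$W=\lceil24\gamma^{-2}\log(3T)\rceil,\qquad B=3W\lceil16\log(3T)\rceil .$$

**Voting rule.** A *window* is a set of $W$ consecutive rounds within a batch. An arm *passes* a window if its number of suggestions there falls short of the largest such number by less than $\gamma W/2$. The robot reports any arm that passes every window of the batch. If there is none, it reports the arm it has just been pulling.

**Probability amplification.** The rule is sound provided that $L_t$ is constant on at least one window. Only one empirical mean moves during a batch, so $L_t$ is determined by the sign of a random walk. For any reward distribution, this sign is constant on some window within $3W$ rounds with probability at least $1/8$. A batch contains logarithmically many such trials.

**Lemma 4.1.** If $KQ_M\le 4T$, then with probability at least $1-2/T$ all reports are valid.

### 4.2 Main Result

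**Theorem 4.2.** Run Algorithm 1 with $\alpha=1$ and the voting rule. Let $M$ be the smallest positive integer with $2^M\ge\sqrt{T/K}\,B^{-3/4}$. For every $\gamma$-noisily greedy human,
$$\mathbb ER_T=\tilde O\big(\sqrt{KT/\gamma}+K/\gamma^2\big).$$

By Remark 2.4, the minimax regret is $\tilde\Theta(\sqrt{KT})$ for each fixed $\gamma$. If the margin is unknown, the robot can use $1/\log T$ in its place. This gives $\tilde O(\sqrt{KT})$ once $T\ge e^{1/\gamma}$.

## 5 Greedy Human & Linear Rewards

Proofs for this section are in Appendix C.

### 5.1 Stabilization with Few Design Changes

With linear rewards, stabilizing the leader also moves the estimate of $a^\star$. Its error is therefore no longer one random walk divided by a count. We recover a random walk over long stretches by keeping $V$ exactly proportional to a matrix that rarely changes.

Choose $b_1,\dots,b_d\in\mathcal A$ maximizing $|\det(b_1,\dots,b_d)|$. By Cramer's rule, every action is a combination of these with coefficients in $[-1,1]$ (Awerbuch and Kleinberg, 2008). For $T\ge16$, set
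$$\tau=\lceil\sqrt T\rceil,\qquad\rho=\exp\sqrt{d\log T\log\log T}.$$
To *inspect* means to read the current suggestion $h$ and compute $s=\|h\|_{V^{-1}}$. The robot knows $V$, because it chose the pulls.

> **Algorithm 2**
>
> 1. Start with the multiset $D=\{b_1,\dots,b_d\}$.
> 2. For sweeps $n=1,\dots,\tau$:
>    - Pull each element of $D$ once, counting multiplicity, and inspect.
>    - While $s>\rho/n$, *promote* $h$: add $w=\lceil1/s\rceil$ copies of $h$ to $D$, pull $h$ for $nw$ rounds, and inspect again.
> 3. Pull the last inspected suggestion in all remaining rounds.

Each promotion multiplies the determinant of the design by more than $\rho$, so there are $O(d\log T/\log\rho)$ of them. Each one restarts the random walk and costs a factor $\mathrm{poly}(d,\log T)$ in the analysis. Our choice of $\rho$ balances the product of these factors against the tolerance $\rho$ itself.

### 5.2 Main Result

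**Theorem 5.1.** For $T\ge16$, Algorithm 2 satisfies
$$\mathbb ER_T\le\sqrt T\,\exp\Big(O\big(\sqrt{d\log T\log\log T}\big)\Big).$$

For fixed $d$ this is $T^{1/2+o(1)}$. The exponent cannot be improved even when rewards are visible.

## 6 Conclusion & Future Work

A robot that sees only a learning human's noisy suggestions can attain the ordinary minimax rate in $K$ and $T$, up to logarithms. Systematic distortion is more harmful than a fixed level of noise, and we have determined its effect on the exponent.

We have not shown that the dependence on $\gamma$ is optimal. Our linear result assumes Gaussian noise and exact suggestions, and its overhead is larger than polylogarithmic. Whether $\tilde O(\mathrm{poly}(d)\sqrt T)$ is achievable remains open.

## A Proofs for the Myopic Human in Section 3

### A.1 Notations and Basic Facts

In all appendices we let Steps 1 and 2 run to completion, even past round $T$, with the human exactly greedy after round $T$. Gaps are nonnegative, so this can only increase the regret.

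Two facts follow from Algorithm 1.

**(F1)** We always have $B\le\ell_a\le N_a$, so a batch at most doubles a count. Through phase $m$, all counts are below $2Q_m$. If $KQ_M\le4T$, then during Steps 1 and 2 all counts are below $4T$, and these steps last fewer than $8T$ rounds.

**(F2)** If $\ell_a=N_a<Q_m$, then $a$ is open in phase $m$, because $Q_m\le Bn_m^2$. Hence, if a report $h$ is followed by a phase-$m$ batch on another arm, then $N_h\ge Q_m$. Likewise $N_{h_m}\ge Q_m$ at the end of phase $m$.

Hoeffding's inequality and a union bound give $\mathbb P(\mathcal E^c)\le K\cdot10T^2\cdot2e^{-2\iota}\le1/T$.

Assume $\mathcal E$, and let $h$ be a valid report. Write $N_a$ for the counts at the end of its batch. In the round in which $h$ leads, arm $a$ has at least $N_a/2$ pulls by (F1), so $|I_a-\mu_a|\le\beta\sqrt{2/N_a}$. Since $I_h\ge I_a$,
$$\Delta_h\le\Delta_a+\beta\sqrt{2/N_a}+\beta\sqrt{2/N_h}\qquad\text{for every }a.\tag{1}$$
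Let $k$ be the count of $a^\star$ in that round. Then $I_{a^\star}\ge\mu_{a^\star}+S_k/k-\lambda k^{-\alpha}$, which gives
$$\Delta_h+S_k/k\le\beta\sqrt{2/N_h}+\lambda k^{-\alpha}.\tag{2}$$

### A.2 Proof of Theorem 3.4

We first allow any $B$ and $M$ with $KQ_M\le4T$. Assume that $\mathcal E$ holds and all reports are valid.

An arm that receives no batch costs at most $B$. For any other arm, let $\ell$ be its credit when its last batch begins. It is open at that time, so its count after Step 2 is below $2n_M\sqrt{B\ell}$. If $\ell=B$, these pulls cost at most $2n_MB$. If $\ell>B$, the credit came from a report, and Lemma 3.3 bounds the cost by $124\beta(1+Z)n_M\sqrt B$.

Lemma 3.2 bounds the cost of Step 3. Altogether,
$$R_T=O\Big(\beta(1+Z)\Big(Kn_MB+\frac{T}{\sqrt B\,n_M^\alpha}\Big)\Big).\tag{3}$$

Now take $B=1$ and $x=(T/K)^{1/(1+\alpha)}$. Then $x\le n_M\le2x$, so $Q_M\le4T/K$. Both terms in the inner bracket of (3) are $O(K^{\alpha/(1+\alpha)}T^{1/(1+\alpha)})$. Take expectations using Lemma 3.1. The event $\mathcal E^c$ contributes at most $1$. ∎

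### A.3 Proof of Theorem 3.5

The human uses $I_1=\hat\mu_1$ and $I_a=\hat\mu_a-N_a^{-\alpha}$ for $a\ne1$. While some arm is unpulled, she suggests arm 1.

Let $n=\lfloor(T/K)^{1/(1+\alpha)}\rfloor$ and $\varepsilon=n^{-\alpha}/4$, and note that $1\le n\le T/2$. Rewards are deterministic. In the base instance, arm 1 pays $1/2$ and the other arms pay $0$. Instance $j\ge2$ differs only in that arm $j$ pays $1/2+\varepsilon$.

In the base instance the human always suggests arm 1. In instance $j$ she does so as long as $N_j\le n$. Give the robot the same random seed in both. If it pulls $j$ at most $n$ times in the base instance, then it acts identically in instance $j$.

If this event has probability at least $1/2$ for some $j$, the expected regret in instance $j$ is at least $\varepsilon(T-n)/2\ge Tn^{-\alpha}/16$. Otherwise the expected regret in the base instance is at least $(K-1)n/4$. Both bounds have the claimed order. ∎

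### A.4 Supporting Lemmas

**Proof of Lemma 3.1.** Fix $z>0$. Suppose $Z\ge z$, with the maximum attained at $k$. Let $u$ be the power of two with
$$u\le1+\max_{i\le k}S_i<2u .$$
There are at most $1+\log_2(1+4T)$ possible values of $u$.

For each fixed $u$, stop the process $2u-S_i$ when it first becomes at most $1$. The increments lie in $[-1,1]$, so the stopped process is a nonnegative martingale starting at $2u$. On the event above it has not stopped by time $k$, and its value then is at least $(2+z)u$. By Doob's maximal inequality this has probability at most $2/(2+z)$. Hence
$$\mathbb P(Z\ge z)\le\frac{2(1+\log_2(1+4T))}{2+z}.$$
Since $Z\le4T$, integrating over $z$ proves the lemma. ∎

**Proof of Lemma 3.2.** Write $n=n_m$. Let $N$ and $\ell$ be the count and credit of $a^\star$ at the end of phase $m$. If $N\ge Q_m$, then (1) with $a=a^\star$ and (F2) give $\Delta_{h_m}\le2\sqrt2\beta/\sqrt{Q_m}$.

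Assume now that $N<Q_m$. Since $a^\star$ is not open, $N\ge n\sqrt{B\ell}$, and $N\ne\ell$ by (F2). The credit of $a^\star$ was last set when its count was $\ell$. Since then it has not been reported, and all its batches have had length $\ell$. Thus $N=J\ell$ for an integer $J\ge2$.

*Step 1: the walk stays low.* We claim that
$$\max_{i\le N}S_i\le u:=5\beta\sqrt\ell\,n^{1-\alpha}.\tag{4}$$
For $i\le\ell$ this follows from $\mathcal E$.

Fix $2\le j\le J$. Let $h$ be the last report, up to the end of phase $m$, made while the count of $a^\star$ equals $j\ell$. Then $h\ne a^\star$. There is a phase $m'\le m$ with
$$N_h\ge Q_{m'}\qquad\text{and}\qquad j\ell\le2n_{m'}\sqrt{B\ell},$$
as the following two cases show.

- If $j<J$, the next batch is on $a^\star$. Let $m'$ be its phase. The first inequality is (F2), and the second holds because $a^\star$ is open.
- If $j=J$, then $h=h_m$, and we take $m'=m$. The first inequality is again (F2). The second holds because $a^\star$ was open at count $(J-1)\ell\ge J\ell/2$.

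Apply (2) to this report. For some $k\in[(j-1)\ell,j\ell]$,
$$S_k\le k\beta\sqrt{2/Q_{m'}}+\lambda k^{1-\alpha}\le(2\sqrt2\beta+\sqrt2\lambda)\sqrt\ell\,n^{1-\alpha}.$$
For the second term we used $k\le2n\ell$ and $1-\alpha\le1/2$. By $\mathcal E$, every $S_i$ with $i\in[(j-1)\ell,j\ell]$ is at most $S_k+\sqrt{\iota\ell}\le u$. This proves (4).

*Step 2: the walk is not deep.* Since $u\ge1$, the definition of $Z$ and (4) give $-S_k\le2Zu$ for all $k\le N$. Apply (2) to the report $h_m$. There $k\ge N/2\ge n\sqrt{B\ell}/2\ge nB/2$, so
$$\Delta_{h_m}\le\frac{4Zu}{n\sqrt{B\ell}}+\frac{\sqrt2\beta}{\sqrt{Q_m}}+\frac{2\lambda}{(nB)^\alpha}\le\frac{(20Z+\sqrt2+2)\beta}{\sqrt{Q_m}}.\qquad∎$$

**Proof of Lemma 3.3.** Suppose the report comes from a batch of phase $m$. Set $h_0=a^\star$ and $Q_0=B$. By (F1) and (F2), arm $h_{m-1}$ has count at least $Q_{m-1}\ge Q_m/4\ge\ell/8$. Use it as the comparison arm in (1), and bound its gap by Lemma 3.2 (the gap is zero if $m=1$). This gives
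$$\Delta_a\le\big(20\sqrt8(1+Z)+4+\sqrt2\big)\frac{\beta}{\sqrt\ell}\le\frac{62\beta(1+Z)}{\sqrt\ell}.\qquad∎$$

## B Proofs for the Noisily Greedy Human in Section 4

### B.1 Proof of Theorem 4.2

We have $B=O(\gamma^{-2}\log^2T)$. If $KB>T$, the claim follows from $R_T\le T$.

Otherwise put $x=\sqrt{T/K}\,B^{-3/4}$. Then $x\le n_M\le2\max\{1,x\}$, so $KQ_M\le4\max\{KB,T/\sqrt B\}\le4T$. By Lemma 4.1, bound (3) holds with $\alpha=1$ and $\lambda=0$ outside an event of probability $3/T$. Its inner bracket is $O(KB+\sqrt{KT}\,B^{1/4})$. Taking expectations with Lemma 3.1 finishes the proof. ∎

### B.2 Supporting Lemmas

**Lemma B.1.** Let $(Y_k)$ be a real random walk with i.i.d. increments and any fixed starting point. Let $U$ be $(0,\infty)$ or $[0,\infty)$. With probability at least $1/8$, the indicator $\mathbf 1\{Y_k\in U\}$ is constant on some $W$ consecutive times in $\{0,\dots,3W-1\}$.

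*Proof.* Let $r$ be a median of $\max_{0\le k\le W}|Y_k-Y_0|$. One of the two events "the walk rises by at least $r$ within $W$ steps" and "the walk falls by at least $r$ within $W$ steps" has probability at least $1/4$. We may assume it is the first, since otherwise we can replace $Y$ by $-Y$ and $U$ by $-(\mathbb R\setminus U)$.

Let $\sigma$ be the first time the walk is in $U$. If $\sigma\ge W$, the times $0,\dots,W-1$ suffice.

On $\{\sigma<W\}$ we use the strong Markov property twice. With probability at least $1/4$, there is a first time $\sigma'\in[\sigma,\sigma+W]$ with $Y_{\sigma'}\ge Y_\sigma+r$. Given this, with probability at least $1/2$ the walk stays within $r$ of $Y_{\sigma'}$ for the next $W$ steps. It then stays at or above $Y_\sigma$, and hence in $U$. Finally, $\sigma'+W\le3W-1$. ∎

**Proof of Lemma 4.1.** Call a window *calm* if $L_t$ is constant on it.

*Every batch has a calm window.* Condition on the history at the start of a batch on arm $a$. Let $y$ be the largest empirical mean among the other arms, and let $b$ be the first of them in the fixed order that attains it. Neither changes during the batch, and $L_t\in\{a,b\}$.

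The process $N_a(t)(\hat\mu_a(t)-y)$ is a random walk with i.i.d. increments. We have $L_t=a$ exactly when it lies in $U$, where $U=[0,\infty)$ if $a$ precedes $b$ and $U=(0,\infty)$ otherwise. The batch contains $\lceil16\log(3T)\rceil$ disjoint stretches of $3W$ rounds. By Lemma B.1 and the Markov property, it has no calm window with probability at most $(7/8)^{16\log(3T)}\le(3T)^{-2}$. There are at most $8T$ batches, so the total failure probability is at most $1/T$.

*Votes concentrate.* Fix an arm $z$ and $W$ consecutive rounds. The Azuma–Hoeffding inequality gives
$$\mathbb P\Big(\Big|\sum_t\big(\mathbf 1\{H_t=z\}-p_t(z)\big)\Big|\ge\frac{\gamma W}4\Big)\le2e^{-\gamma^2W/8}\le2(3T)^{-3}.$$
A union bound over $K$ arms and $8T$ starting rounds costs at most $1/T$.

*Validity.* Assume neither failure occurs. By Definition 2.2, in a calm window the arm $L_t$ passes, and an arm that is a leader in no round of the window fails.

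An arm that passes every window of a batch passes a calm one, so it was a leader during the batch. If no arm passes every window, then $L_t$ was not constant over the batch. It therefore took both values $a$ and $b$, and the report $a$ is valid. ∎

## C Proofs for Linear Rewards in Section 5

### C.1 Notations and Basic Facts

If $d>\log T$, the theorem follows from $R_T\le2T$. So assume $d\le\log T$.

Least-squares predictions and the norms $\|a\|_{V^{-1}}$ do not depend on the choice of basis. We may therefore take $b_1,\dots,b_d$ to be the standard basis, so that $\mathcal A\subseteq[-1,1]^d$. Let $\Lambda=\sum_{a\in D}aa^\top\succeq I$. At every inspection in sweep $n$ we have $V=n\Lambda$ and $s\le\sqrt d$. Note also that $\rho\ge1+\sqrt d$.

**Number of promotions.** At a promotion, $1/s<n$, so $w\le n\le\tau$. The determinant of $\Lambda$ is multiplied by $1+wns^2>ns>\rho$. Put
$$\kappa=4d\log T/\log\rho .$$
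Consider the design after $k\le\kappa+1$ promotions. Since $k\le4\log^2T+1\le T^2$, every diagonal entry of $\Lambda$ is at most $1+k\tau\le T^4$. Hadamard's inequality gives $\rho^k\le\det\Lambda\le T^{4d}=\rho^\kappa$. Hence there are at most $\kappa$ promotions, and $\det\Lambda\le T^{4d}$ throughout.

**Accurate inspections.** Let $\xi=\sum_t\eta_tA_t$ over past rounds, so that $\hat\theta-\theta=V^{-1}\xi$. Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\delta$, at all times
$$\|\xi\|^2_{(I+V)^{-1}}\le\log\det(I+V)+2\log(1/\delta).$$
At an inspection, $I+V\preceq2V$ and $\det(I+V)\le(2T)^dT^{4d}\le T^{6d}$.

In this appendix let $\beta=4\sqrt{d\log T}$. Call an inspection *accurate* if $\|\xi\|_{V^{-1}}\le\beta$. Taking $\delta=1/T$ shows that all inspections are accurate with probability at least $1-1/T$.

Let $\sigma=\|a^\star\|_{\Lambda^{-1}}$. At an accurate inspection, Cauchy–Schwarz and $\langle\hat\theta,a^\star\rangle\le\langle\hat\theta,h\rangle$ give
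$$-\beta\sigma/\sqrt n\ \le\ \langle\hat\theta-\theta,a^\star\rangle\ \le\ \beta s-\Delta_h.\tag{5}$$

**Epochs.** Epoch $k$ consists of the inspections made after exactly $k$ promotions. It has one inspection for each sweep index from some $\nu_k$ to some $\nu_k'$. Its last inspection either causes a promotion or ends Step 2. Thus $\nu_0=1$ and $\nu_{k+1}=\nu_k'$. Let $\sigma_k$ be the value of $\sigma$ in epoch $k$, and set
$$\Phi_k=\rho+\sigma_k\sqrt{\nu_k},\qquad\Phi_k'=\rho+\sigma_k\sqrt{\nu_k'}.$$
Since $\sigma_k$ is nonincreasing, $\Phi_{k+1}\le\Phi_k'$. Also $\Phi_0\le2\rho$.

Let $E_k$ be the event that epoch $k$ exists and all inspections up to and including its first are accurate. Define $E_k'$ in the same way using its last inspection. Then $E_{k+1}\subseteq E_k'\subseteq E_k$.

### C.2 Proof of Theorem 5.1

Suppose all inspections are accurate. Each copy in $D$ is pulled $\tau$ times in Step 2, so the initial basis costs at most $2d\tau$.

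At the last inspection of epoch $k$, put $n=\nu_k'$. By (5), $\Delta_h\le\beta s+\beta\sigma_k/\sqrt n$. There are two cases.

- If $h$ is promoted, then $ws\le1+s\le\rho$ and $w\le n$. The new copies cost $\tau w\Delta_h\le\tau\beta\Phi_k'$.
- If Step 2 ends, then $n=\tau$ and $s\le\rho/\tau$. Step 3 costs at most $T\beta\Phi_k'/\tau\le\tau\beta\Phi_k'$.

Lemma C.2 below and induction on $k$ give $\mathbb E[\Phi_k'\mathbf 1_{E_k'}]\le2\rho\,\Gamma^{k+1}$, where $\Gamma=1+20\beta(1+\log\tau)$. Inaccurate inspections contribute at most $2$ to the expected regret. Summing over $k\le\kappa$,
$$\mathbb ER_T\le2+2d\tau+4\tau\beta\rho\,\Gamma^{\kappa+1}.$$
Since $d\le\log T$, we have $\log\Gamma=O(\log\log T)$. Also $\kappa=4\sqrt{d\log T/\log\log T}$. Substituting these and the value of $\rho$ proves the theorem. ∎

### C.3 Supporting Lemmas

**Lemma C.1.** Let $(G_i)$ be a random walk from $0$ with standard Gaussian increments. For $x\ge1$ and $j\ge0$,
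$$\mathbb P\big(\max_{i\le j}G_i\le x\big)\le20x/\sqrt{j+1}.$$

*Proof.* This is a standard estimate. By Sparre Andersen (1954), for $r\ge1$,
$$\pi_r:=\mathbb P\big(\max_{i\le r}G_i\le0\big)=4^{-r}\binom{2r}r\in\Big[\frac1{2\sqrt r},\frac1{\sqrt r}\Big].$$
Take $r=\lceil x^2\rceil\le2x^2$. The events $\{\max_{i\le r}G_i\le0\}$ and $\{G_r\le-x\}$ are both decreasing in the independent increments, so they are positively correlated (Harris, 1960). The second has probability at least $0.15$. By the Markov property at time $r$,
$$\pi_{r+j}\ge0.15\,\pi_r\,\mathbb P\big(\max_{i\le j}G_i\le x\big).$$
The last probability is therefore at most $2\sqrt r/(0.15\sqrt{r+j})\le20x/\sqrt{j+1}$. ∎

**Lemma C.2.** $\mathbb E[\Phi_k'\mathbf 1_{E_k'}]\le\Gamma\,\mathbb E[\Phi_k\mathbf 1_{E_k}]$.

*Proof.* Condition on the history at the first inspection of epoch $k$, and assume $E_k$. If $\sigma_k=0$ then $\Phi_k'=\Phi_k$, so assume $\sigma_k>0$.

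Let $X_i$ be the value of $\langle a^\star,\Lambda^{-1}\xi\rangle$ after $i$ further sweeps of the current multiset $D$. Past the end of the epoch, continue this sequence with the same $D$ and fresh noise. Its increments are independent centered Gaussians with variance
$$\sum_{a\in D}\langle a^\star,\Lambda^{-1}a\rangle^2=\sigma_k^2 .$$
Within the epoch, $X_i=(\nu_k+i)\langle\hat\theta-\theta,a^\star\rangle$.

By (5), $X_0\ge-\beta\sigma_k\sqrt{\nu_k}$. Again by (5), $X_i\le\beta\rho$ at every accurate inspection that causes no promotion. So if $E_k'$ holds and $\nu_k'-\nu_k>j$, then
$$\max_{i\le j}\frac{X_i-X_0}{\sigma_k}\le x:=\frac{\beta\Phi_k}{\sigma_k},$$
and $x\ge1$. Lemma C.1 now bounds the conditional expectation:
$$\mathbb E\Big[\sqrt{\nu_k'-\nu_k}\,\mathbf 1_{E_k'}\Big]\le\sum_{j=0}^{\tau-1}\big(\sqrt{j+1}-\sqrt j\big)\frac{20x}{\sqrt{j+1}}\le20x(1+\log\tau).$$
Since $\Phi_k'\le\Phi_k+\sigma_k\sqrt{\nu_k'-\nu_k}$, the conditional expectation of $\Phi_k'\mathbf 1_{E_k'}$ is at most $\Gamma\Phi_k$. Averaging over the history completes the proof. ∎
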